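# On reconciling fairness measures in slotted Aloha

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n\ge3$ users of slotted Aloha on the collision channel, with rates in the standard inner bound of the stability region and a fixed sum throughput too large to be shared equally. Jain's index and $\alpha$-fairness ($\alpha\ge1$) are known to select allocations of opposite shapes, and no two efficient allocations are comparable under majorization. We ask how far fairness measures can nevertheless be made to agree. First, we identify a curve that joins the two known optimizers, on which at most one user lies strictly between the smallest and largest rates. Every feasible allocation off the curve is strictly improved, by a single point on it, under all sum utilities that are strictly concave with nonincreasing relative prudence. These cover Jain's index, entropy, and $\alpha$-fairness for every $\alpha>0$. No point of the curve can be improved in this way. Second, some point of the curve attains a fraction $\rho^*\approx0.5066$ of the optimum of every nonnegative, nondecreasing, symmetric concave measure at once. No larger fraction is achievable for all $n$ and all throughputs, on or off the curve.

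## I. Introduction

We study how the fairest operating point of slotted Aloha depends on the way fairness is measured. With equal rates, $n$ users can carry a sum throughput of at most $\theta_n=(1-1/n)^{n-1}$. A target $\theta>\theta_n$ therefore forces unequal treatment, and a fairness measure is needed to decide what form it takes.

Xie and Weber [1] solved this problem for two measures and obtained opposite answers. Under $\alpha$-fairness with $\alpha\ge1$, one user is favored and the other $n-1$ receive a common small rate. Under Jain's index, a group of users receives a common large rate, at most one further user receives a smaller rate, and any remaining users are shut out. They also proved that efficient rate vectors of equal throughput are pairwise incomparable under majorization. The usual measure-free notion of "fairer" thus eliminates no point of the $(n-2)$-dimensional efficient set.

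This leaves a question for an operator who is not committed to one measure. Which allocations do all the standard measures agree to reject, and how well can one allocation serve all measures at once? We answer both parts, with the same feasible set as [1].

### A. Related work

Jain's index is from [4] and $\alpha$-fairness is from [5]. Lan et al. [6] place both in an axiomatically derived power family. Our feasible set is also the capacity region of the collision channel without feedback [3]. Our description of it in Lem. 1 is a logarithmic form of the polynomial root test of Xie, Walsh and Weber [2].

The shapes of our vectors have appeared in work on entropies. The two shapes found in [1] extremize one entropy given another [8], [9]. Harremoës [10] showed that vectors with at most one intermediate component form part of the boundary of the joint range of three Rényi entropies. Daftuar and Klimesh [11, Thm. 6] showed that catalysis enlarges the set of vectors majorized by a given vector exactly when it has at least two intermediate components. Turgut [12] and Klimesh [13] characterized catalytic majorization by power means and entropy. None of these works involves the Aloha constraint, which is not a Rényi entropy. Our task is to improve all measures together while preserving that constraint, although every equalizing transfer from an efficient vector violates it. For this we use a sign-change argument in the manner of Karlin and Novikoff [14].

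Simultaneous approximation of symmetric concave objectives by approximate majorization was developed by Goel and Meyerson [16]; see also [17]. Their general guarantee, for convex feasible sets, loses a logarithmic factor. The Aloha feasible set is not convex, and we obtain a sharp absolute constant for it.

### B. Outline and contributions

All four theorems assume $n\ge3$ and a throughput equality constraint with $\theta\in(\theta_n,1)$.

- Thm. 1 shows that the allocations admitting no unanimous improvement (Def. 1) form one curve. Its endpoints are the two optimizers of [1].
- Thm. 2 solves $\alpha$-fair maximization under a lower bound on Jain's index. The solution is the same for all $\alpha>0$.
- Thm. 3 gives the best fraction $\rho^*\approx0.5066$ that one allocation can guarantee for all nonnegative, nondecreasing, symmetric concave measures, uniformly in $n$ and $\theta$.
- Thm. 4 shows that the corresponding guarantee of the $\alpha$-fair optimizer is about $0.455$.

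The model is given in §II and the curve is constructed in §III. Exact agreement is treated in §IV and approximate agreement in §V. Longer proofs are in three appendices after the references.

## II. Model and problem statement

### A. The feasible set

A *control* $\mathbf p\in[0,1]^n$ lists the users' contention probabilities. It yields the rates

$$x_i(\mathbf p)=p_i\prod_{j\ne i}(1-p_j).$$

The set $\Lambda$ of all such rate vectors is the inner bound on the stability region used in [1], [2]. The throughput is $T(\mathbf x)=\sum_ix_i$.

Throughout, $n\ge3$ and $\theta\in(\theta_n,1)$. By symmetry we list rates in nondecreasing order, and we define

$$\mathcal H_\theta=\{\mathbf x:0\le x_1\le\dots\le x_n,\ T(\mathbf x)=\theta\},\qquad \Lambda_\theta=\Lambda\cap\mathcal H_\theta .$$

A vector in $\Lambda_\theta$ is *efficient* if it has a control with $\sum_ip_i=1$. Put $\mu=\theta/n$, $\mathbf c=(\mu,\dots,\mu)$ and $\mathbf e_n=(0,\dots,0,1)$.

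Let $S_k(\mathbf x)=x_1+\dots+x_k$ be the total rate of the $k$ poorest users. For $\mathbf x,\mathbf y\in\mathcal H_\theta$, the majorization relation $\mathbf y\prec\mathbf x$ means that $S_k(\mathbf y)\ge S_k(\mathbf x)$ for all $k$. If also $\mathbf y\neq\mathbf x$, then $\sum_i\phi(y_i)>\sum_i\phi(x_i)$ for every real-valued strictly concave $\phi$ [7].

### B. Fairness measures

Jain's index is $F_J(\mathbf x)=T(\mathbf x)^2/(n\|\mathbf x\|^2)$. The $\alpha$-fair objective is $F_\alpha(\mathbf x)=\sum_ix_i^{1-\alpha}/(1-\alpha)$, with $F_1(\mathbf x)=\sum_i\log x_i$. To treat them together, define for every real $\alpha$

$$W_\alpha(\mathbf x)=\sum_iV_\alpha(x_i),\qquad V_\alpha(v)=\frac{v^{1-\alpha}}{\alpha(1-\alpha)},$$

with $V_0(v)=-v\log v$ and $V_1(v)=\log v$. In every case $V_\alpha''(v)=-v^{-\alpha-1}$. On $\mathcal H_\theta$, the function $W_\alpha$ ranks vectors as $F_\alpha$ does when $\alpha>0$, as entropy does when $\alpha=0$, and as $F_J$ does when $\alpha=-1$.

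More generally, let $\mathcal U$ be the set of $U\in C^2(0,\infty)$ such that $U''<0$ and

$$u\mapsto\log\left(-U''(e^u)\right)\ \text{ is convex.}$$

For smooth $U$, this says that the relative prudence $-vU'''(v)/U''(v)$ [15] is nonincreasing. The class $\mathcal U$ contains every $V_\alpha$. It is closed under positive linear combinations, because sums of log-convex functions are log-convex. Write $F_U(\mathbf x)=\sum_iU(x_i)$, where $U(0)\in[-\infty,\infty)$ is defined as a limit.

**Definition 1.** For $\mathbf x,\mathbf z\in\mathcal H_\theta$, we say that $\mathbf z$ *unanimously improves* $\mathbf x$ if $z_1>x_1$, $z_n<x_n$, and $F_U(\mathbf z)>F_U(\mathbf x)$ for every $U\in\mathcal U$.

## III. Properties of nearly two-valued rate vectors

### A. A feasibility test

For $s>0$ define

$$G_s(\mathbf x)=\sum_i\log(1+sx_i)-\log s,\qquad G(\mathbf x)=\inf_{s>0}G_s(\mathbf x).$$

**Lemma 1.** Let $\mathbf x\in\mathcal H_\theta$, and for given $s$ put $p_i=sx_i/(1+sx_i)$.

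1. $\mathbf x\in\Lambda$ if and only if $G(\mathbf x)\le0$. In that case $G_s(\mathbf x)=0$ for some $s$, and $\mathbf p$ is then a control for $\mathbf x$ with idle probability $1/s$. The vector $\mathbf x$ is efficient if and only if $G(\mathbf x)=0$.
2. If $\mathbf x\ne\theta\mathbf e_n$, the infimum is attained at the unique $s$ with $\sum_ip_i=1$. The function $G$ is smooth near $\mathbf x$, with $\partial G/\partial x_i=s(1-p_i)$.
3. $G$ is continuous on $\mathcal H_\theta$, and $G(\mathbf c)>0>G(\theta\mathbf e_n)$.
4. If $\mathbf y\prec\mathbf x$ and $\mathbf y\ne\mathbf x$, then $G(\mathbf y)>G(\mathbf x)$.

See Appendix I for the proof. Items 1 and 4 give the incomparability result [1, Prop. 2] in the form we need:

$$\mathbf z\text{ efficient},\quad\mathbf x\in\Lambda_\theta,\quad\mathbf x\prec\mathbf z\quad\Longrightarrow\quad\mathbf x=\mathbf z.\tag{1}$$

### B. The consensus curve

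**Definition 2.** A vector $\mathbf x\in\mathcal H_\theta$ is *nearly two-valued* if at most one index $i$ satisfies $x_1<x_i<x_n$. The *consensus curve* $\Gamma_\theta$ is the set of efficient, nearly two-valued vectors in $\Lambda_\theta$.

For $0\le a\le\mu\le b$, let $\mathbf z(a,b)$ be the vector in $\mathcal H_\theta\cap[a,b]^n$ with at most one component in $(a,b)$. It is obtained by giving every user rate $a$ and then raising users to $b$, one at a time, until the total is $\theta$. Thus

$$S_k(\mathbf z(a,b))=\max\{ka,\ \theta-(n-k)b\}.$$

This formula shows that $\mathbf z(a,b)$ is continuous in $(a,b)$. It also gives a fact due to Kemperman (see [7, Ch. 5]):

$$\mathbf x\in\mathcal H_\theta\cap[a,b]^n\quad\Longrightarrow\quad\mathbf x\prec\mathbf z(a,b).\tag{2}$$

The nearly two-valued vectors are exactly the $\mathbf z(a,b)$ with $b\le\theta$. Hence $\Gamma_\theta$ is compact.

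For $\lambda\in[0,1]$, call $\mathbf x^\lambda=\mathbf c+\lambda(\mathbf x-\mathbf c)$ a *contraction* of $\mathbf x$. We have $\mathbf x^\lambda\prec\mathbf x^{\lambda'}$ for $\lambda\le\lambda'$. Contractions of a nearly two-valued vector are nearly two-valued. By Lem. 1 and the intermediate value theorem, every $\mathbf x\in\Lambda_\theta$ has an efficient contraction.

Two points of $\Gamma_\theta$ have a special role. Let $\mathbf x^A$ be the efficient contraction of $\theta\mathbf e_n$; it has $n-1$ equal small components. Let $\mathbf x^J$ be an efficient vector of the form $\mathbf z(0,b)$. One exists because $\mathbf z(0,\mu)=\mathbf c$ and $\mathbf z(0,\theta)=\theta\mathbf e_n$.

**Proposition 1.**

1. On $\Lambda_\theta$, the vector $\mathbf x^A$ is the unique maximizer of $x_1$, and $\mathbf x^J$ is the unique minimizer of $x_n$.
2. The map $\mathbf x\mapsto x_1$ is a homeomorphism from $\Gamma_\theta$ onto $[x^J_1,x^A_1]$. Denote its inverse by $\boldsymbol\gamma$. The largest rate $\gamma_n(a)$ is strictly increasing in $a$.
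3. All but finitely many points of $\Gamma_\theta$ take exactly three distinct values, all positive.

The proof is in Appendix I. The vectors $\mathbf x^A$ and $\mathbf x^J$ are the $\alpha$-fair and Jain optimizers of [1, Thms. 4 and 1].

The number of users at the top rate is the integer part of $(\theta-na)/(\gamma_n(a)-a)$. By item 2, this ratio increases as we move from $\mathbf x^A$ to $\mathbf x^J$. The curve therefore promotes users from the low class to the high class one at a time. On the way it visits every efficient two-valued control with throughput $\theta$ and $n$ active users, and these are candidates that [1] compares.

## IV. Exact agreement

### A. Preliminary results

The following proposition is the central step. It produces one vector that works for all utilities together.

**Proposition 2.** Suppose $\mathbf x\in\mathcal H_\theta$ is not nearly two-valued, and let $s>0$. There is a nearly two-valued $\mathbf y\in\mathcal H_\theta$ that unanimously improves $\mathbf x$ and satisfies $G_s(\mathbf y)=G_s(\mathbf x)$.

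Along the curve, in contrast, the standard measures disagree about every move.

**Proposition 3.** The function $a\mapsto W_\alpha(\boldsymbol\gamma(a))$ is strictly increasing if $\alpha\ge0$ and strictly decreasing if $\alpha\le-1$.

Both propositions are proved in Appendix II.

### B. Main results

**Theorem 1 (Consensus curve).** Let $n\ge3$ and $\theta\in(\theta_n,1)$.

1. Every $\mathbf x\in\Lambda_\theta\setminus\Gamma_\theta$ is unanimously improved by some $\mathbf z\in\Gamma_\theta$.
2. For any $\alpha\ge0$ and $\beta\le-1$, the set of Pareto maximizers of $(W_\alpha,W_\beta)$ over $\Lambda_\theta$ is exactly $\Gamma_\theta$. In particular, no vector in $\Lambda_\theta$ unanimously improves a point of $\Gamma_\theta$.

*Proof.* 1) Suppose first that $\mathbf x$ is nearly two-valued. Its efficient contraction $\mathbf x^\lambda$ lies in $\Gamma_\theta$ and has $\lambda<1$, so it unanimously improves $\mathbf x$.

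Otherwise choose $s$ with $G_s(\mathbf x)=0$ and take $\mathbf y$ from Prop. 2. Then $G_s(\mathbf y)=0$, so $\mathbf y\in\Lambda_\theta$. The efficient contraction $\mathbf z$ of $\mathbf y$ lies in $\Gamma_\theta$. Since $\mathbf z\prec\mathbf y$, it also unanimously improves $\mathbf x$.

2) By item 1, every Pareto maximizer lies in $\Gamma_\theta$. Also by item 1, a point that is Pareto dominated in $\Lambda_\theta$ is Pareto dominated by a point of $\Gamma_\theta$. By Prop. 3, no point of $\Gamma_\theta$ dominates another. ∎

**Theorem 2 ($\alpha$-fairness under a Jain constraint).** Let $n\ge3$, $\theta\in(\theta_n,1)$ and $\varphi\le F_J(\mathbf x^J)$. Let $a_\varphi$ be the largest $a$ with $F_J(\boldsymbol\gamma(a))\ge\varphi$. For every $\alpha>0$, the problem

$$\max_{\mathbf x\in\Lambda_\theta}F_\alpha(\mathbf x)\quad\text{s.t.}\quad F_J(\mathbf x)\ge\varphi$$

has the unique solution $\boldsymbol\gamma(a_\varphi)$, which does not depend on $\alpha$.

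*Proof.* By Thm. 1, a feasible point off $\Gamma_\theta$ can be replaced by a point on $\Gamma_\theta$ with strictly larger $F_\alpha$ and $F_J$. By Prop. 3, the feasible part of the curve is $\{\boldsymbol\gamma(a):a\le a_\varphi\}$, and $F_\alpha$ is strictly increasing along it. ∎

For $\theta>\theta_n$, the extreme choices $\varphi=0$ and $\varphi=F_J(\mathbf x^J)$ recover the two optimizers of [1].

### C. Properties of the consensus curve

By Thm. 1, for each $U\in\mathcal U$, maximizing $F_U$ over $\Lambda_\theta$ is a search in one variable, and an optimal control takes at most three distinct values. For $W_\alpha$ with $|\alpha|\ge1$, two nonzero values suffice [1, Prop. 4]. That bound fails for the power family as a whole.

**Proposition 4.** For $n=3$ and $\theta=1/2$, every maximizer of $W_{-2/5}$ over $\Lambda_\theta$ has three distinct positive components.

See Appendix II for the proof.

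The curve also has a description in terms of majorization alone. Suppose every user divides its rate among finitely many flows in the same positive proportions $\boldsymbol\kappa$. The flow rates are then $\mathbf x\otimes\boldsymbol\kappa=(x_i\kappa_j)_{i,j}$. By (1), majorization of user rates eliminates no efficient vector. Majorization of flow rates eliminates everything off the curve.

**Corollary 1.** A vector $\mathbf x\in\Lambda_\theta$ lies outside $\Gamma_\theta$ if and only if there are $\mathbf z\in\Lambda_\theta\setminus\{\mathbf x\}$ and a finite positive probability vector $\boldsymbol\kappa$ with $\mathbf z\otimes\boldsymbol\kappa\prec\mathbf x\otimes\boldsymbol\kappa$.

*Proof.* In our notation, [12, Thm. 1] states the following. For distinct $\mathbf x,\mathbf z\in\mathcal H_\theta$ with $z_1>0$, such a $\boldsymbol\kappa$ exists if and only if $W_\alpha(\mathbf z)>W_\alpha(\mathbf x)$ for all real $\alpha$. If $\mathbf x\notin\Gamma_\theta$, Thm. 1 supplies such a $\mathbf z$.

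Conversely, comparing the smallest and largest flow rates gives $z_1\ge x_1$ and $z_n\le x_n$. If $\mathbf x\in\Gamma_\theta$, then $\mathbf z\prec\mathbf x$ by (2), and so $\mathbf z=\mathbf x$ by (1). ∎

## V. Approximate agreement

### A. Preliminary results

Let $S_k^*=\max_{\Lambda_\theta}S_k$. Following [16], call $\mathbf x\in\Lambda_\theta$ *$\rho$-fair* if $S_k(\mathbf x)\ge\rho S_k^*$ for all $k$. For $\rho\in(0,1]$ this is equivalent to

$$F(\mathbf x)\ge\rho\max_{\Lambda_\theta}F\quad\text{for all nondecreasing, symmetric, concave }F:\mathbb R^n_+\to\mathbb R_+.$$

Indeed, each $S_k$ extends to such an $F$. Conversely, if $\mathbf x$ is $\rho$-fair and $\mathbf y\in\Lambda_\theta$, then $F(\mathbf x)\ge F(\rho\mathbf y)\ge\rho F(\mathbf y)$, by weak majorization [7] and concavity.

The function $u\mapsto e^{-u}(1-u+u^2)$ decreases from $1$ to $1/e$ on $[0,1]$. For $\theta\in(1/e,1)$ we may therefore define

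$$d(\theta)=u^2e^{-u},\qquad\text{where }u\in(0,1)\text{ solves }e^{-u}(1-u+u^2)=\theta .$$

Differentiation gives

$$d'(\theta)=-u/(1-u).\tag{3}$$

Write $R=S^*_{n-1}$ and $Q=S^*_{n-2}$.

**Proposition 5.**

1. $(n-1)x_1^A\ge d(\theta)$.
2. If $\theta\le1/2$, then $R\le3/4-\theta$. If $\theta\ge1/2$, then $R=w^2$, where $w=(1-\sqrt{2\theta-1})/2$.
3. If $\theta>4/9$, then $Q\le d(\theta)$.

Let $d_0=d(1/2)\approx0.11375$. For $\rho\in[1/2,1]$ and $s>0$ put

$$\Psi_s(\rho)=\log\left(1+s\left(\tfrac12-\tfrac\rho4\right)\right)+\log\left(1+s\rho\left(\tfrac14-d_0\right)\right)+s\rho d_0-\log s .$$

This is the limit of $G_s$ at throughput $1/2$ for one large user, one intermediate user, and many small users of total rate $\rho d_0$. Define $\rho^*$ by

$$\min_{s>0}\Psi_s(\rho^*)=0 .$$

Lem. 3 in Appendix III shows that $\rho^*$ is unique and lies in $(0.5,0.51)$. Numerically, $\rho^*\approx0.5066$.

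### B. Main results

**Theorem 3 (Best simultaneous guarantee).**

1. For every $n\ge3$ and $\theta\in(\theta_n,1)$, the curve $\Gamma_\theta$ contains a $\rho^*$-fair vector.
2. If $\rho>\rho^*$, then for $\theta=1/2$ and all sufficiently large $n$, no vector in $\Lambda_\theta$ is $\rho$-fair.

Thus one control gives the $k$ poorest users more than half of the most they could receive at that throughput, for every $k$ at once.

Neither optimizer of [1] has this guarantee. The Jain optimizer shuts out a user when $\theta\ge\theta_{n-1}$ [1, Thm. 1], and it is then not $\rho$-fair for any $\rho>0$. For the other endpoint we have the following.

**Theorem 4 (Guarantee of the $\alpha$-fair optimizer).** For every $n\ge3$ and $\theta\in(\theta_n,1)$, the vector $\mathbf x^A$ is $4d_0$-fair, where $4d_0\approx0.455$. No larger constant is valid for all $n$ and $\theta$.

Prop. 5 and both theorems are proved in Appendix III.

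## VI. Conclusion

At a fixed throughput above $\theta_n$, the Jain and $\alpha$-fair optimizers are the two ends of a curve. All utilities in $\mathcal U$ agree on a move from any other feasible vector to this curve, while Jain's index and $\alpha$-fairness disagree on every move along it. For the wider class of measures in §V, the same curve attains the best uniform guarantee $\rho^*$. The worst case is a large population at throughput $1/2$. These results concern the inner bound $\Lambda$; we make no claim about stable rates outside it.

## Appendix I. Proofs from §III

Auxiliary symbols in the appendices are local to the proof in which they appear.

**Proof of Lemma 1.** If $G_s(\mathbf x)=0$, then $\prod_j(1-p_j)=1/s$, and hence $\mathbf x(\mathbf p)=\mathbf x$. Conversely, any control in $[0,1)^n$ gives a zero of $G_s(\mathbf x)$ at $s=1/\prod_j(1-p_j)$, and it is recovered from that $s$ by the stated formula.

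For $\mathbf x=\theta\mathbf e_n$ we have $G_s=\log(\theta+1/s)$. This has a zero, and $G=\log\theta<0$. The vector is feasible but not efficient, since a probability vector with only one positive rate has throughput $1$.

Any other $\mathbf x$ has two positive components, so its controls lie in $[0,1)^n$. The derivative of $G_s(\mathbf x)$ in $\log s$ is $\sum_ip_i-1$, which increases strictly from $-1$ to a limit of at least $1$. So $G_s(\mathbf x)$ tends to infinity at both ends and has a unique, nondegenerate minimum. Item 1 follows. Item 2 follows from the implicit function theorem.

As an infimum of continuous functions, $G$ is upper semicontinuous. Also $G\ge\log\theta$ on $\mathcal H_\theta$, because $\prod_i(1+sx_i)\ge s\theta$. This gives continuity at $\theta\mathbf e_n$. Direct evaluation gives $G(\mathbf c)=\log(\theta/\theta_n)>0$, which completes item 3.

In item 4 we have $\mathbf y\ne\theta\mathbf e_n$. If $s$ is the minimizer for $\mathbf y$, strict concavity gives $G(\mathbf y)=G_s(\mathbf y)>G_s(\mathbf x)\ge G(\mathbf x)$. ∎

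**Proof of Proposition 1.** 1) We have $\mathbf x^A=\mathbf z(x^A_1,\theta)$ and $\mathbf x^J=\mathbf z(0,x^J_n)$. By (2), a feasible $\mathbf x$ with $x_1\ge x_1^A$ satisfies $\mathbf x\prec\mathbf x^A$, and one with $x_n\le x^J_n$ satisfies $\mathbf x\prec\mathbf x^J$. Now apply (1).

2) Suppose $\mathbf x,\mathbf y\in\Gamma_\theta$ satisfy $x_1\le y_1$ and $x_n\ge y_n$. Then $\mathbf y\prec\mathbf z(x_1,x_n)=\mathbf x$, so $\mathbf y=\mathbf x$. Thus the smallest rate determines a point of $\Gamma_\theta$, and the largest rate is a strictly increasing function of it. By item 1, the smallest rate lies in $[x_1^J,x_1^A]$.

Now let $x_1^J<a<x_1^A$. By (2), $\mathbf z(a,x^J_n)\prec\mathbf x^J$ and $\mathbf x^A\prec\mathbf z(a,x^A_n)$. Hence

$$G(\mathbf z(a,x^J_n))\ge0\ge G(\mathbf z(a,x^A_n)),$$

and some $\mathbf y=\mathbf z(a,b)$ with $b\ge x_n^J$ is efficient. If $y_1>a$, then $\mathbf y=\mathbf z(0,b)$. This would give $\mathbf x^J\prec\mathbf y$ and so $\mathbf x^J=\mathbf y$, contradicting $x_1^J<a$. Thus $y_1=a$. The map is a continuous bijection from a compact set, and is therefore a homeomorphism.

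3) By item 2, only $\mathbf x^J$ can have a zero component. Two-valued vectors with the same multiplicities lie on one ray from $\mathbf c$, so they are comparable. By (1), each pair of multiplicities occurs at most once on $\Gamma_\theta$. ∎

## Appendix II. Proofs from §IV

**Proof of Proposition 2.** Note that $x_1<\mu<x_n$. All integrals below are over $[x_1,x_n]$.

*Step 1: a sign pattern.* Let $\mathbf y=\mathbf z(a,b)$ with $x_1\le a\le\mu\le b\le x_n$, and define

$$D(v)=\sum_i(v-x_i)_+-\sum_i(v-y_i)_+=\sum_i(x_i-v)_+-\sum_i(y_i-v)_+ .$$

The two expressions agree because the totals are equal. Since $\mathbf y\ne\mathbf x$, the function $D$ is not identically zero. Taylor's formula with integral remainder at $x_n$ gives, for $\phi\in C^2[x_1,x_n]$,

$$\sum_i\phi(y_i)-\sum_i\phi(x_i)=-\int\phi''(v)D(v)\,dv.\tag{4}$$

If $x_1=0<y_1$, then (4) also holds for $\phi\in\mathcal U$ by monotone convergence, with both sides possibly equal to $+\infty$.

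The function $D$ vanishes outside $(x_1,x_n)$ and is nonnegative outside $(a,b)$. Its right derivative is the integer

$$D'(v)=\#\{i:x_i\le v\}-\#\{i:y_i\le v\}.$$

At most one $y_i$ lies in $(a,b)$, so $D'(v')\ge D'(v)-1$ whenever $a\le v<v'<b$. Once $D'$ is positive on $[a,b)$, it therefore remains nonnegative there. Hence on $[a,b]$ the function $D$ is first nonincreasing and then nondecreasing.

If $D$ takes a negative value, we obtain three facts:

- The set $\{D<0\}$ is an interval $(v_1,v_2)\subseteq(a,b)$.
- If $a=x_1$, then $D\le0$ on $[x_1,v_2]$.
- If $b=x_n$, then $D\le0$ on $[v_1,x_n]$.

*Step 2: a path that preserves $G_s$.* Let $(a(t),b(t))$ traverse the broken line from $(x_1,\mu)$ through $(x_1,x_n)$ to $(\mu,x_n)$. Put $\boldsymbol\zeta(t)=\mathbf z(a(t),b(t))$.

At both ends $\boldsymbol\zeta=\mathbf c$, so $G_s(\boldsymbol\zeta)>G_s(\mathbf x)$. At the corner $\mathbf x\prec\boldsymbol\zeta$ and $\mathbf x\neq\boldsymbol\zeta$, so $G_s(\boldsymbol\zeta)<G_s(\mathbf x)$. Let $(t_0,t_1)$ be the largest open interval around the corner on which the latter inequality holds.

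For $t\in[t_0,t_1]$, the function $\lambda\mapsto G_s(\boldsymbol\zeta(t)^\lambda)$ is strictly decreasing. It equals $G_s(\mathbf x)$ at a unique $\lambda(t)\in(0,1]$. Uniqueness and compactness make $\lambda(t)$ continuous, and $\lambda(t)=1$ exactly at $t_0$ and $t_1$.

Each $\mathbf y(t)=\boldsymbol\zeta(t)^{\lambda(t)}$ has the form $\mathbf z(a,b)$ treated in Step 1. Its parameters satisfy $a=x_1$ at $t_0$, and $a>x_1$, $b=x_n$ at $t_1$. For $t_0<t<t_1$ they satisfy $a>x_1$ and $b<x_n$.

Let $D_t$ be the corresponding function and put $\omega(v)=(1+sv)^{-2}$. Applying (4) to $\phi(v)=\log(1+sv)$ gives

$$\int D_t(v)\,\omega(v)\,dv=0.\tag{5}$$

In particular, each $D_t$ takes both signs.

*Step 3: choosing a point on the path.* The function

$$M(t)=\int D_t(v)\,\omega(v)\log v\,dv$$

is continuous, since $\log v$ is integrable. By (5), we may subtract any constant from $\log v$ without changing $M(t)$.

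At $t_0$, Step 1 gives $D_{t_0}(v)\log(v/v_2)\ge0$, so $M(t_0)>0$. At $t_1$, it gives $D_{t_1}(v)\log(v/v_1)\le0$, so $M(t_1)<0$. Choose $t\in(t_0,t_1)$ with $M(t)=0$, and set $\mathbf y=\mathbf y(t)$ and $D=D_t$. Then $y_1>x_1$, $y_n<x_n$ and $v_1>0$. This choice does not involve any utility.

*Step 4: every utility improves.* Let $U\in\mathcal U$ and put $g(v)=-U''(v)(1+sv)^2$. The function

$$\log g(e^u)=\log\left(-U''(e^u)\right)+2\log(1+se^u)$$

is strictly convex in $u$. Hence $g$ is a strictly convex function of $\log v$.

Choose constants $c_0,c_1$ so that $h(v)=g(v)-c_0-c_1\log v$ vanishes at $v_1$ and $v_2$. Then $h<0$ on $(v_1,v_2)$ and $h>0$ outside $[v_1,v_2]$. Thus $hD\ge0$, with strict inequality on $(v_1,v_2)$. By (4), (5) and $M(t)=0$,

$$F_U(\mathbf y)-F_U(\mathbf x)=\int gD\omega\,dv=\int hD\omega\,dv>0.$$

This completes the proof. ∎

**Proof of Proposition 3.** By continuity and item 3 of Prop. 1, it suffices to find the sign of the derivative at points with three values $0<a<m<b$. Let their multiplicities be $k,1,l$. Nearby points of $\Gamma_\theta$ have the same multiplicities. Let $s$ be the minimizer in Lem. 1, and let $p_a<p_m<p_b$ be the corresponding probabilities. Then $p_a+p_m+p_b\le1$.

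Since $p_m\ne p_b$, the equations $T=\theta$ and $G=0$ determine $m$ and $b$ locally as smooth functions of $a$. Differentiating them gives

$$k+m'+lb'=0,\qquad kp_a+p_mm'+lp_bb'=0.$$

Write $p_m=\tau p_a+(1-\tau)p_b$. Then $m'=-k/\tau$ and $lb'=k(1-\tau)/\tau$. With $f(p)=V_\alpha'\big(p/(s(1-p))\big)$ we obtain

$$\frac{d}{da}W_\alpha(\boldsymbol\gamma(a))=\frac k\tau\big[\tau f(p_a)+(1-\tau)f(p_b)-f(p_m)\big].\tag{6}$$

This has the sign of the second divided difference $f[p_a,p_m,p_b]$.

If $\alpha\le-1$, then $f$ is a negative multiple of $(p/(1-p))^{|\alpha|}$. It is strictly concave, so (6) is negative.

If $\alpha\ge0$, then $f$ is a strictly decreasing convex function of $L(p)=\log(p/(1-p))$. So (6) is positive provided $L(p_m)>\tau L(p_a)+(1-\tau)L(p_b)$, that is, provided $L[p_a,p_m,p_b]<0$.

To check this, let $(\xi_1,\xi_2,\xi_3)$ be uniform on the probability simplex and put $P=\xi_1p_a+\xi_2p_m+\xi_3p_b$. The Hermite–Genocchi formula gives

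$$L[p_a,p_m,p_b]=\tfrac12\,\mathbb E\,L''(P)=\tfrac12\,\mathbb E\left[(1-P)^{-2}-P^{-2}\right].$$

Any two of the three probabilities sum to less than $1$. Hence $1-P>\xi_1p_m+\xi_2p_b+\xi_3p_a$, and the right side has the same law as $P$. The expectation is therefore negative. ∎

**Proof of Proposition 4.** By Thm. 1, every maximizer lies on $\Gamma_{1/2}$. The control of $\mathbf x^J$ is $(0,\frac12,\frac12)$. The control of $\mathbf x^A$ is $(q,q,1-2q)$ with $q=(3-\sqrt3)/6$, which solves the throughput equation $1-4q+9q^2-6q^3=\frac12$. These endpoints use both possible pairs of multiplicities. Every other point of the curve therefore has three distinct positive components, and it suffices to exclude the endpoints.

Let $h(p)=(p/(1-p))^{2/5}$. Formula (6) holds for every $\alpha$, so the derivative of $W_{-2/5}$ along the curve has the sign of $-h[p_a,p_m,p_b]$.

At $\mathbf x^J$, the divided difference tends to $2(h'(\frac12)-2)=-\frac45$. So the objective increases on leaving $\mathbf x^J$.

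At $\mathbf x^A$, its limit has the sign of

$$\frac{h(1-2q)-h(q)-(1-3q)h'(q)}{h(q)}=\Big(\frac{5+3\sqrt3}{2}\Big)^{2/5}-1-\frac65(\sqrt3-1)>1.91-1.88>0.$$

So the objective decreases on approaching $\mathbf x^A$. ∎

## Appendix III. Proofs from §V

### A. Proofs from §V-A

For $0\le\delta\le\theta$ and $s>0$, let

$$K_s(\delta)=\log(1+s(\theta-\delta))+s\delta-\log s .$$

**Lemma 2.** If $\delta<d(\theta)$, then $K_s(\delta)<0$ for some $s$. If $\delta>d(\theta)$, then $K_s(\delta)>0$ for all $s$.

*Proof.* The function $K_s(\delta)$ is strictly increasing in $\delta$ and convex in $\log s$. At $\delta=d(\theta)$ we have $\theta-\delta=(1-u)e^{-u}$. Both $K_s$ and its derivative in $\log s$ then vanish at $s=e^u/u$. Thus $\min_sK_s(d(\theta))=0$. ∎

**Proof of Proposition 5.** 1) Let $\delta=(n-1)x_1^A$. Since $\log(1+v)\le v$, we have $K_s(\delta)\ge G_s(\mathbf x^A)\ge0$ for all $s$. Lem. 2 gives $\delta\ge d(\theta)$.

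2) Let $\theta\ge1/2$. The control $(0,\dots,0,w,1-w)$ yields the efficient vector $(0,\dots,0,w^2,(1-w)^2)$, whose throughput is $\theta$. This vector is $\mathbf x^J$, so $R=\theta-x_n^J=w^2$.

Now let $\theta\le1/2$ and $\mathbf x\in\Lambda_\theta$, and put $t=x_n/\theta$. Then $S_{n-1}(\mathbf x)+\theta=\theta(2-t)$, which is at most $3/4$ if $t\ge1/2$.

Suppose $t<1/2$, and take $s$ with $G_s(\mathbf x)=0$. Concavity gives $\log(1+sx_i)\ge(x_i/x_n)\log(1+sx_n)$. Summing, and then minimizing over $s$, we get

$$0\ge\tfrac1t\log(1+st\theta)-\log s\ge\log\theta-\tfrac{1-t}{t}\log(1-t).$$

Hence

$$\log\big(\theta(2-t)\big)\le\tfrac{1-t}t\log(1-t)+\log(2-t)=\log2-1+\sum_{k\ge1}\Big(\frac1{k(k+1)}-\frac1{k2^k}\Big)t^k.$$

The coefficients in the sum are nonnegative. The right side is therefore at most its value at $t=1/2$, which is $\log(3/4)$.

3) Contraction does not decrease $S_{n-2}$, so $Q$ is attained at an efficient $\mathbf x$. Take $s$ and $\mathbf p$ as in Lem. 1, so that $G_s(\mathbf x)=0$ and $\sum_ip_i=1$. Put $r_i=sx_i=p_i/(1-p_i)$.

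We first show that $p_n>1/3$. We have $\theta=\prod_i(1-p_i)\sum_ir_i$. Bounding $\log\sum_ir_i$ by its tangent at $3/2$ gives

$$\log\theta\le\log\tfrac32-1+\sum_i\phi(p_i),\qquad\phi(p)=\log(1-p)+\frac{2p}{3(1-p)}=\sum_{k\ge1}\Big(\frac23-\frac1k\Big)p^k .$$

The function $\phi$ is convex with $\phi(0)=0$. If all $p_i\le1/3$, then $\sum_i\phi(p_i)\le3\phi(\frac13)=3\log\frac23+1$. This would give $\theta\le4/9$, contrary to the hypothesis.

Next put $q=p_{n-1}$ and $\psi(p)=\sum_{k\ge1}\frac k{k+1}p^k$. Then $r_i-\log(1+r_i)=p_i\psi(p_i)$, and so

$$K_s(Q)=K_s(Q)-G_s(\mathbf x)=\log(1-qp_n)+\sum_{i\le n-2}p_i\psi(p_i)\le-\frac q3+\Big(\frac23-q\Big)\psi(q).$$

The last expression equals $\sum_{k\ge2}\big(\frac{2k}{3(k+1)}-\frac{k-1}k\big)q^k$, and all its coefficients are negative. Thus $K_s(Q)\le0$, and Lem. 2 gives $Q\le d(\theta)$. ∎

For given $\rho$ and $s$, define

$$q_b=\frac{s(\frac12-\frac\rho4)}{1+s(\frac12-\frac\rho4)},\qquad q_m=\frac{s\rho(\frac14-d_0)}{1+s\rho(\frac14-d_0)}.$$

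**Lemma 3.** The function $\Psi=\min_s\Psi_s$ is continuous and strictly increasing on $[1/2,1]$, and it has a zero $\rho^*\in(0.5,0.51)$. At $\rho^*$ and its minimizer $s^*$, we have $\frac12<q_b<\frac35$ and $q_m<\frac14$.

*Proof.* For $\theta=1/2$, evaluation gives $0.415<u<0.4151$, and hence $0.1137<d_0<0.1138$. We have $q_b>q_m$ and

$$\frac{\partial\Psi_s}{\partial\rho}=s\Big(\frac{q_b-q_m}4+q_md_0\Big)>0,\qquad \sigma:=\frac{\partial\Psi_s}{\partial\log s}=q_b+q_m+s\rho d_0-1.$$

The slope $\sigma$ increases strictly from $-1$ to $\infty$. So the minimizer is unique and depends continuously on $\rho$, and $\Psi$ is continuous and strictly increasing.

For $\rho\in[0.5,0.51]$, substitution gives $\sigma<0$ at $s=3$ and $\sigma>0$ at $s=4$. The minimizer thus lies in $(3,4)$, which gives the stated bounds on $q_b$ and $q_m$.

Finally, $\Psi_4(0.5)<-0.001$. At $\rho=0.51$ and $s=3.7$, we have $\Psi_s>0.001$ and $-0.002<\sigma<0$. Convexity in $\log s$ gives $\Psi(0.51)>0.001-0.002\log(4/3.7)>0$. ∎

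### B. Proofs from §V-B

The sequence $S_k^*$ is a maximum of convex sequences. It is therefore convex in $k$, with $S_0^*=0$ and $S^*_n=\theta$. In particular, $S_k^*\le kR/(n-1)$ for $k<n$. Since $S_k(\mathbf x^A)=kx_1^A$ for these $k$, item 1 of Prop. 5 shows that

$$\mathbf x^A\text{ is }\big(d(\theta)/R\big)\text{-fair}.\tag{7}$$

Let $\theta^\circ=\frac34e^{-1/2}\approx0.4549$, the throughput at which $u=1/2$.

**Proof of Theorem 3, item 1.** There are three regimes.

*Regime 1: $\theta\le\theta^\circ$.* Here $d'\le-1$ by (3). Together with Prop. 5 this gives

$$d(\theta)\ge\tfrac14e^{-1/2}+(\theta^\circ-\theta),\qquad R\le(\tfrac34-\theta^\circ)+(\theta^\circ-\theta).$$

Since $\frac14e^{-1/2}>0.151>0.51(\frac34-\theta^\circ)$, we have $d(\theta)\ge0.51R$. By (7), $\mathbf x^A$ is $\rho^*$-fair.

*Regime 2: $\theta\ge0.52$.* Here $w\le2/5$, so $r=w/(1-w)\le2/3$. Take $s=1/(w(1-w))=(1+r)^2/r$. Then $sR=r$ and $s\theta=r+1/r$, so

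$$K_s(0.51R)=\log\Big(1+\frac{0.49r^2}{1+r}\Big)+0.51r-\log(1+r)\le(0.196+0.51-0.75)\,r<0.$$

Here we used $\log(1+r)\ge2r/(2+r)\ge3r/4$. By Lem. 2, $d(\theta)\ge0.51R$, and again $\mathbf x^A$ is $\rho^*$-fair.

*Regime 3: $\theta^\circ<\theta<0.52$.* Write $\rho=\rho^*$ and $s=s^*$, and set

$$\mathbf y=\Big(\frac{\rho Q}{n-2},\dots,\frac{\rho Q}{n-2},\ \rho(R-Q),\ \theta-\rho R\Big).$$

Convexity of $S_k^*$ gives $Q/(n-2)\le R-Q\le\theta-R$. So $\mathbf y$ lies in $\mathcal H_\theta$ and is nearly two-valued. Convexity also gives $S_k^*\le kQ/(n-2)$ for $k\le n-2$. Hence $S_k(\mathbf y)\ge\rho S_k^*$ for all $k$.

It remains to show that $\mathbf y$ is feasible. Put $\Delta=\theta-\frac12$. In $G_s(\mathbf y)$, bound the first $n-2$ logarithms using $\log(1+v)\le v$. Bound the last two by their tangents at the arguments that appear in $\Psi_s(\rho)$. Since $\Psi_s(\rho)=0$, this gives

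$$\frac{G_s(\mathbf y)}s\le(1-q_b)\Delta+\rho(q_b-q_m)\big(R-\tfrac14\big)+\rho q_m(Q-d_0).\tag{8}$$

As $\theta^\circ>4/9$, Prop. 5 gives $Q\le d(\theta)$. In this regime $-1<d'<0$.

Suppose $\Delta\le0$. Then $R-\frac14\le|\Delta|$ and $Q-d_0\le|\Delta|$. By Lem. 3, the right side of (8) is at most $|\Delta|\big((1+\rho)q_b-1\big)\le0$.

Suppose $\Delta>0$. Then $Q\le d_0$. Also $\Delta=2(\frac12-w)^2$ with $\frac25<w<\frac12$, so

$$R-\tfrac14=-\big(\tfrac12-w\big)\big(\tfrac12+w\big)\le-4\Delta.\tag{9}$$

By Lem. 3, $1-q_b<\frac12$ and $\rho(q_b-q_m)>\frac18$. The right side of (8) is again nonpositive.

Thus $\mathbf y\in\Lambda_\theta$. Its efficient contraction lies in $\Gamma_\theta$ and is $\rho^*$-fair. ∎

**Proof of Theorem 3, item 2.** Let $\theta=1/2$, so that $R=1/4$ and $S_1^*=x_1^A\ge d_0/n$. The condition at $k=n$ rules out $\rho>1$. Let $\rho\in(\rho^*,1]$, and suppose that a $\rho$-fair vector $\mathbf x$ exists for infinitely many $n$.

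The conditions at $k=1$ and $k=n-1$ give $\mathbf x\in[a,b]^n$, where $a=\rho d_0/n$ and $b=\frac12-\frac\rho4$. By (2) and Lem. 1, the vector

$$\mathbf z(a,b)=(a,\dots,a,m,b),\qquad m=\tfrac\rho4-(n-2)a,$$

is feasible. Choose $s_n$ with $G_{s_n}(\mathbf z(a,b))=0$. The identity $s_n=\prod_i(1+s_nz_i)$ gives $1\le s_n\le1/(mb)$, so the $s_n$ are bounded.

Along a subsequence, $s_n\to s\ge1$. Passing to the limit gives $\Psi_s(\rho)=0$. Thus $\Psi(\rho)\le0$, which contradicts Lem. 3. ∎

**Proof of Theorem 4.** By (7), the guarantee follows from $d(\theta)\ge4d_0R$. In Regimes 1 and 2 we have already shown the stronger bound $d(\theta)\ge0.51R$.

In Regime 3 with $\Delta\le0$, we have $u>0.415$, so $|d'|>0.7>4d_0$. Hence

$$d(\theta)\ge4d_0\big(\tfrac14+|\Delta|\big)\ge4d_0R.$$

In Regime 3 with $\Delta>0$, the bounds $|d'|<1$, $16d_0>1$ and (9) give

$$d(\theta)\ge d_0-\Delta\ge4d_0\big(\tfrac14-4\Delta\big)\ge4d_0R.$$

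For sharpness, take $\theta=1/2$ and $\delta_n=S_{n-1}(\mathbf x^A)\in[d_0,\frac14]$. Choose $s_n$ with $G_{s_n}(\mathbf x^A)=0$. Then $s_n\ge(1+s_n\delta_n)\big(1+s_n(\frac12-\delta_n)\big)$, so $1\le s_n\le4/d_0$.

Every limit point $(s,\delta)$ of $(s_n,\delta_n)$ satisfies $K_s(\delta)=0$, so $\delta\le d_0$ by Lem. 2. Hence $\delta_n\to d_0$, and $S_{n-1}(\mathbf x^A)/R\to4d_0$. ∎
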